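# Linear convergence under linear constraints needs three vector registers: lower bounds for gradient schemes with subexponential coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a smooth strongly convex function $f$ subject to $Ax=b$ by methods that hold two vectors: the point at which $\nabla f$ is evaluated, and an accumulator to which the gradient is added. Between evaluations, the two vectors may be mixed by arbitrary polynomials in $A^*A$. This class contains the gradient penalty schemes with one heavy-ball term, with time-varying step sizes, penalties and momentum of either sign.

We construct one problem in Hilbert space, with condition numbers arbitrarily close to $1$, on which every run from the origin has error at least $\exp(-C(NW)^{1/3})$ after $N$ gradient evaluations and work $W$. The work counts steps, polynomial degrees and the logarithms of large coefficients. If the run makes infinitely many evaluations, its error is at least $\exp(-C\sqrt W)$ at infinitely many of them. A known nested scheme attains both bounds up to the constants. Consequently, heavy-ball penalty schemes with subexponentially growing coefficients cannot converge linearly on this problem, even along a subsequence. A third vector, or a second inertial term, removes the obstruction.

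*Keywords:* Gradient penalty scheme, inertial method, memory lower bound, linear convergence, Lagrange multiplier

2020 *Mathematics Subject Classification.* 65K05, 90C25, 90C60.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $f:\mathcal H\to\mathbb R$ be strongly convex with a Lipschitz gradient, and let $A$ be a bounded linear operator from $\mathcal H$ to another Hilbert space. For $b$ in the range of $A$, we consider

$$\min_{x\in\arg\min g}f(x),\qquad g(x):=\tfrac12\|Ax-b\|^2. \tag{1.1}$$

We write $x^*$ for the solution and put $B:=A^*A$.

Penalty schemes treat (1.1) without a Lagrange multiplier. In 2010, Attouch and Czarnecki [4] analyzed gradient dynamics with a growing penalty. In 2012, Peypouquet [14] proved convergence of the corresponding *diagonal gradient scheme* (**DGS**). In 2018, Boţ, Csetnek and Nimana [7] added a heavy-ball term, obtaining the method called (**GPIM**) in [3]. In 2021, Artsawang and Ungchittrakool [3] proposed the *rapid gradient penalty algorithm* (**RGPA**), which extrapolates along the current step. They reported large gains on (1.1) with $f=\frac12\|\cdot\|^2$. All three algorithms have the form

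$$x_{n+1}=x_n+\alpha_n(x_n-x_{n-1})-\lambda_n\nabla f(x_n)-\gamma_n\nabla g(x_n). \tag{1.2}$$

This raises the question of how rapid (1.2) can become when its parameters are chosen freely.

Multiplier methods provide the benchmark. Salim et al. [16] showed that, for fixed condition numbers, accuracy $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ gradients and multiplications by $B$. The multiplier-free nested method of Berahas et al. [5] uses $O(\log(1/\varepsilon))$ gradients and $O(\log^2(1/\varepsilon))$ multiplications.

The closest published results on memory concern time-invariant methods. They include the classification of distributed algorithms by Sundararajan et al. [18] and the minimal lifting theorems of Ryu [15] and Malitsky and Tam [11]. Koloskova et al. [10] proved a lower bound for decentralized gradient descent with a constant step. These results do not settle our question, because varying the coefficients can change what a method achieves. It accelerates gradient descent [2], within the limits proved in [9], and negative steps make gradient descent-ascent converge [17].

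We consider a class much larger than (1.2). For $b=0$, a *single accumulator scheme* is

$$(\mathbf{SAS})\quad\begin{cases}x_1=v_1=0;\\[2pt] u_n=v_n+Q_n(B)\nabla f(x_n);\\[2pt] \begin{pmatrix}x_{n+1}\\ v_{n+1}\end{pmatrix}=M_n(B)\begin{pmatrix}x_n\\ u_n\end{pmatrix}\qquad\text{for all }n\ge1,\end{cases}$$

where $Q_n$ is a real polynomial and $M_n$ is a $2\times2$ matrix of real polynomials. For $b\ne0$ one may also add terms $P(B)A^*b$. Our lower bounds use $b=0$.

Our main result, Theorem 3.5, gives a single problem that is hard for every run of (**SAS**), when large coefficients are charged logarithmically. On this problem, every sequence (1.2) that starts at the origin and has real coefficients of size $e^{o(n)}$ satisfies

$$\liminf_{n\to\infty}\|x_n-x^*\|^{1/n}\ge1.$$

To our knowledge, no such bound has been published for time-varying momentum of arbitrary sign. Section 4 shows that the resulting thresholds, three vector registers and two inertial terms, are exact.

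The obstruction is that $\nabla f$ has a component normal to the constraint set which does not vanish at $x^*$. Moving along an accumulator that contains this component destroys feasibility. Filtering it out takes a polynomial of high degree. Cancelling it with other gradients taken near $x^*$ also cancels the useful part. Gradients taken far from $x^*$ could still help, so we nest infinitely many copies of a hard problem in such a way that each evaluation is far and useful for at most one copy. Each copy uses the chain idea of [13], in a gated form like that of Carmon et al. [8].

## 2. The Hypotheses

This section specifies the problems, the cost of a run, and the methods covered.

**Assumption A**

(I) The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, where $0<\mu\le L$.

(II) The vector $b$ is in the range of $A$, and the spectrum of $B$ lies in $\{0\}\cup[1,\chi]$.

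Under these conditions, $x^*$ is characterized by $Ax^*=b$ and $\nabla f(x^*)\perp\ker A$. Moreover, $g\ge\frac12\operatorname{dist}^2(\cdot,\arg\min g)$, which is the growth condition used in [3, Remark 2.2].

A *run* is any sequence satisfying (**SAS**). An index $k$ is a *query* if $Q_k\neq0$. Let $d_k\ge0$ be the largest degree among $Q_k$ and the entries of $M_k$, and let $\Gamma_k$ be the largest absolute value of their coefficients. Define

$$w_k:=1+d_k+\log\max\{1,\Gamma_k\},\qquad W_n:=\sum_{k<n}w_k,\qquad N_n:=\#\{k<n:Q_k\ne0\}.$$

Thus $W_n$ is the *work* spent to produce $x_n$, and $N_n\le W_n$.

**Remark 2.1.** We assume nothing about how the coefficients are selected. They may be adaptive, random, or chosen with full knowledge of $f$ and $x^*$. Small coefficients carry no extra cost. The charge $\log\Gamma_k$ is, in order of magnitude, the number of doublings needed to produce a factor $\Gamma_k$, as in the bounded coefficient model of Morgenstern [12].

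**Remark 2.2.** The following examples describe the scope of (**SAS**).

(a) Scheme (1.2) with $x_0=x_1=0$ is a run. Take $v_n=\alpha_n(x_n-x_{n-1})$ and

$$Q_n=-\lambda_n,\qquad M_n(\tau)=\begin{pmatrix}1-\gamma_n\tau&1\\-\alpha_{n+1}\gamma_n\tau&\alpha_{n+1}\end{pmatrix}.$$

(b) A *register program* acts on vector registers, initially zero, through the instructions

$$X\leftarrow aX+a'Y,\qquad X\leftarrow X+a\nabla g(Y),\qquad X\leftarrow X+a\nabla f(Y),$$

where $X,Y$ are distinct registers and $a,a'\in\mathbb R$. In particular, a gradient may not overwrite its own argument. Every program with two registers is a run with $d_n\le1$: let $x_n$ be the register playing the role of $Y$ in instruction $n$.

(c) Temporary storage used to apply $Q_n(B)$ and $M_n(B)$ is unrestricted, so inner Krylov solvers are allowed.

(d) Methods that use the old auxiliary vector and the new gradient in two independent combinations are not covered. These include primal-dual methods and, in general, Nesterov-type schemes such as the one in [6].

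## 3. Convergence analysis: lower bounds

Fix $\eta\in(0,1)$. In this section, $C$ denotes positive constants depending only on $\eta$. We prove three lemmas and then deduce the main theorem.

Let $\nu$ be the Chebyshev (arcsine) probability measure on $[1,1+\eta]$. Put $\mathcal N:=L^2(\nu)$, and let $\mathbf 1\in\mathcal N$ be the constant function.

**Lemma 3.1.** *Every polynomial $P$ of degree at most $d$ satisfies $|P(0)|\le2(6/\eta)^d\|P\|_{\mathcal N}$.*

*Proof.* The orthonormal polynomials of $\nu$ are $1$ and $\sqrt2$ times the shifted Chebyshev polynomials. At $0$, the one of degree $k$ has modulus at most $\sqrt2(2+4/\eta)^k\le\sqrt2(6/\eta)^k$. Expand $P$ in this basis and apply the Cauchy–Schwarz inequality. □

We now construct the hard functions. Fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,\frac14]$ and $\theta=1$ on $[\frac34,\infty)$. Fix a smooth bounded function $\sigma$ with

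$$\sigma(s)=s\ \text{ on }[-3,3],\qquad0\le\sigma'\le1,\qquad|\sigma''|\le\eta/4.$$

Choose $q\in(0,\frac12]$ such that

$$2q\|\theta'\|_\infty+q^2\|\theta''\|_\infty\|\sigma\|_\infty\le\eta/4. \tag{3.1}$$

Let $\mathcal X$ be the Hilbert space of pairs $(z,y)$, where $z=(t,r)\in\mathbb R\times\mathcal N$ and $y=(y_i)_{i\ge1}$ is a real sequence, with

$$\|(z,y)\|^2:=\|z\|^2+\sum_{i\ge1}q^{2i}y_i^2<\infty.$$

We call $y_i$ the $i$-th *link*. Put $p:=(1,\mathbf 1)$ and $z^*:=(1,0)$. With the convention $y_0=1$, define

$$\Phi(z,y):=\sigma(\langle p,z\rangle)+\sum_{i\ge1}q^{2i}\theta(y_{i-1})\sigma(y_i).$$

For $\rho\in(0,\frac12]$, let $\mathcal H_\rho$ consist of the sequences $x=(x^j)_{j\ge0}$, with $x^j=(z^j,y^j)\in\mathcal X$, such that

$$\|x\|^2:=\sum_{j\ge0}\rho^{4j}\|x^j\|^2<\infty.$$

We call $x^j$ the $j$-th *level*. On each level, let $B$ send $r(\tau)$ to $\tau r(\tau)$ and annihilate $t$ and $y$. Take $A=B^{1/2}$ and $b=0$. Finally, define

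$$\psi(z):=1-\theta\Big(\frac{\|z-z^*\|}{\rho}\Big),\qquad G_j(x):=\prod_{i<j}\psi(z^i),$$

$$f_\rho(x):=\frac12\|x\|^2-\sum_{j\ge0}\rho^{4j}G_j(x)\Phi(x^j).$$

Here $G_0=1$. The factor $G_j$ switches level $j$ on only when $z^0,\dots,z^{j-1}$ are all close to $z^*$.

**Lemma 3.2.** *There is $\rho_0>0$, depending only on $\eta$, such that the following hold for $\rho\le\rho_0$.*

(i) *Assumption A holds for $f_\rho$ with $\mu=1-\eta$ and $L=\chi=1+\eta$.*

(ii) *The $j$-th level of $\nabla f_\rho(x)$ is $x^j-G_j(x)\pi^j(x)$, where*

$$\pi^j(x)=\Big(\sigma'(\langle p,z^j\rangle)p+\Delta^j(x),\ (\xi_i(y^j))_{i\ge1}\Big),$$

$$\xi_i(y)=\theta(y_{i-1})\sigma'(y_i)+q^2\theta'(y_i)\sigma(y_{i+1}). \tag{3.2}$$

*Moreover, $\|\Delta^j(x)\|\le\rho$, and $\Delta^j(x)=0$ whenever $\|z^j-z^*\|\le\rho/4$.*

(iii) *The solution $x^*$ has $z^j=z^*$ and $y^j_i=1$ for all $i,j$. It satisfies $1\le\|x^*\|\le2$ and $\|\nabla f_\rho(x^*)\|\le2$.*

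*Proof.* (i). First truncate the sums over $i$ and $j$. For a direction $(\dot z,\dot y)\in\mathcal X$, put $a_i=q^i|\dot y_i|$ and $a_0=0$. The second derivative of the $i$-th summand of $\Phi$ in this direction has modulus at most

$$\tfrac\eta4a_i^2+2q\|\theta'\|_\infty a_{i-1}a_i+q^2\|\theta''\|_\infty\|\sigma\|_\infty a_{i-1}^2.$$

By (3.1) and $\|p\|^2=2$, we get $\|\nabla^2\Phi\|\le\eta/2$. Also $|\Phi|\le C$ and $\|\nabla\Phi\|\le C$.

For $h\in\mathcal H_\rho$, put

$$b_j=\rho^{2j}\|h^j\|,\qquad s_j=\rho^{-1}\sum_{i<j}\rho^{2(j-i)}b_i.$$

Then $\sum b_j^2=\|h\|^2$, and Young's convolution inequality gives $\sum s_j^2\le4\rho^2\|h\|^2$. Since $\|\nabla\psi\|\le C/\rho$ and $\|\nabla^2\psi\|\le C/\rho^2$,

$$\rho^{2j}|DG_j[h]|\le Cs_j,\qquad\rho^{4j}|D^2G_j[h,h]|\le Cs_j^2.$$

Hence the second derivative of $\sum_j\rho^{4j}G_j\Phi(x^j)$ in the direction $h$ has modulus at most

$$\sum_j\Big(\frac\eta2b_j^2+Cs_jb_j+Cs_j^2\Big)\le\Big(\frac\eta2+C\rho\Big)\|h\|^2\le\eta\|h\|^2$$

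for small $\rho$. The term with indices $(i,j)$ and its gradient are bounded by $C\rho^{2j}q^i$. Thus the truncations converge uniformly together with their gradients. It follows that $\nabla f_\rho-I$ is $\eta$-Lipschitz, which gives (I). Condition (II) holds by construction.

(ii). Termwise differentiation, with the weighted inner products, gives the formula with

$$\Delta^j(x)=\nabla\psi(z^j)\sum_{k>j}\rho^{4(k-j)}\Phi(x^k)\prod_{j<i<k}\psi(z^i).$$

This has norm at most $C\rho^3\le\rho$ for small $\rho$, and it vanishes wherever $\nabla\psi(z^j)=0$.

(iii). The stated point lies in $\ker B$. By (ii), each level of its gradient equals $((0,-\mathbf 1),0)$, so the gradient is orthogonal to $\ker B$. The norm bounds follow from $q,\rho\le\frac12$. □

Consider now a run on $f_\rho$, with $\rho\le\rho_0$, and fix a level $j$. Let $X_k,V_k\in\mathcal X$ be the $j$-th levels of $x_k,v_k$. Write

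$$\pi_k:=\pi^j(x_k),\qquad\Delta_k:=\Delta^j(x_k),\qquad c_k:=G_j(x_k)Q_k,\qquad\widehat V_k:=V_k-c_k(B)\pi_k.$$

An index $k$ is *active* if the polynomial $c_k$ is nonzero. We denote the components of $X_k$ by $z_k=(t_k,r_k)$ and $y_k=(y_{k,i})_i$, and those of $\widehat V_k$ by $\hat t_k,\hat r_k,\hat y_{k,i}$. By Lemma 3.2 (ii),

$$\begin{pmatrix}X_{k+1}\\V_{k+1}\end{pmatrix}=T_k(B)\begin{pmatrix}X_k\\\widehat V_k\end{pmatrix},\qquad T_k:=M_k\begin{pmatrix}1&0\\Q_k&1\end{pmatrix}. \tag{3.3}$$

For $k<l$, let $(P_{l,k},S_{l,k})$ be the first row of $T_{l-1}\cdots T_k$. Iterating (3.3) gives

$$X_l=P_{l,k}(B)X_k+S_{l,k}(B)\widehat V_k-\sum_{k<s<l}(S_{l,s}c_s)(B)\pi_s. \tag{3.4}$$

On $t$ and on the links, a polynomial in $B$ acts as its value at $0$.

A link is *at rest* at time $k$ if it vanishes in both $X_k$ and $V_k$. By (3.2) and (3.3),

$$\text{link $i$, if at rest, stays at rest in step $k$ unless $k$ is active and }y_{k,i-1}>\tfrac14. \tag{3.5}$$

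Let $F_k$ be the largest index of a link not at rest, with $F_k=0$ if there is none. Then $F_1=0$. An active step increases $F_k$ by at most one, and the other steps do not increase it. By Lemma 3.2 (iii),

$$\|x_k-x^*\|\ge\rho^{2j}q^{F_k+1}. \tag{3.6}$$

The next lemma is the main step. It shows that a short stretch of accurate queries reveals at most two links, however many queries it contains.

**Lemma 3.3.** *There is $C_1\ge\log(1/\rho_0)$, depending only on $\eta$, with the following property. Let $m\ge1$ be an integer, and let $n_1\le n_2$ be active indices with $W_{n_2}-W_{n_1}\le m$. Suppose that every active $k\in[n_1,n_2]$ satisfies*

$$\|z_k-z^*\|\le\delta,\qquad\|\Delta_k\|\le\delta,\qquad\text{where }\delta:=e^{-C_1m}.$$

*Then $F_{n_2+1}\le F_{n_1}+2$.*

*Proof.* Write $a\lesssim a'$ if $a\le e^{Cm}a'$ with $C$ independent of $C_1$. All time indices below lie in $[n_1,n_2]$. For an active $k<n_2$, let $k'$ be the next active index.

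For $P=\sum p_i\tau^i$, put $|P|_*=\sum2^i|p_i|$. This norm is submultiplicative and dominates $\|P(B)\|$. The polynomial $Q_k$ and the entries of $M_k$ have norm at most $e^{w_k}$, and $n_2-n_1\le m$. Therefore, for $k<l$, the entries of $T_{l-1}\cdots T_k$, the polynomial $c_k$, and

$$R_{l,k}:=\sum_{k<s<l}S_{l,s}c_s$$

all have norm $\lesssim1$. At an active index we have $\langle p,z_k\rangle\in[-3,3]$, so the $z$-component of $\pi_k$ is $p+\Delta_k$.

*Step 1: eliminating the accumulator.* Let $k<l$ be active. No index strictly between $k$ and $k'$ is active, so

$$X_{k'}=P_{k',k}(B)X_k+S_{k',k}(B)\widehat V_k. \tag{3.7}$$

The vectors $r_k,r_{k'},r_l$ have norm at most $\delta$. The $r$-components of (3.7) and (3.4) therefore give

$$\|S_{k',k}(B)\hat r_k\|\lesssim\delta,\qquad\|S_{l,k}(B)\hat r_k-R_{l,k}(B)\mathbf 1\|\lesssim\delta.$$

Apply $S_{l,k}(B)$ to the first vector and $S_{k',k}(B)$ to the second, and subtract. The unknown $\hat r_k$ cancels, leaving $\|S_{k',k}R_{l,k}\|_{\mathcal N}\lesssim\delta$. The two factors have degrees at most $2(W_{k'}-W_k)$ and $3(W_l-W_{k'})$, so their product has degree at most $3m$. By Lemma 3.1,

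$$|S_{k',k}(0)R_{l,k}(0)|\lesssim\delta. \tag{3.8}$$

*Step 2: the motion of new links.* Put $i=F_{n_1}+1$. Every link $\iota\ge i$ is at rest at time $n_1$, and hence

$$y_{l,\iota}=-\sum_{n_1\le s<l}S_{l,s}(0)c_s(0)\xi_\iota(y_s). \tag{3.9}$$

Since $|\xi_\iota|\le C$, recursion (3.3) also gives $|y_{k,\iota}|,|\hat y_{k,\iota}|\lesssim1$ for $\iota\ge i$ and $k<n_2$.

If $y_{l,i}\le\frac14$ at every active $l$, then all links after $i$ stay at rest by (3.5), and the proof is complete. Otherwise, let $l_0$ be the first active index with $y_{l_0,i}>\frac14$. We have $l_0>n_1$. Let $k_0$ be the active index preceding $l_0$.

By (3.9), some active $s\le k_0$ satisfies $1\lesssim|S_{l_0,s}(0)|$. Take the $t$-component of (3.4) from time $s$ to time $l_0$. Every term other than $S_{l_0,s}(0)\hat t_s$ has modulus $\lesssim1$, so $|\hat t_s|\lesssim1$. Propagating this bound by (3.3), we obtain

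$$|\hat t_k|\lesssim1\qquad\text{for }k_0\le k<n_2.$$

Let $k\in[k_0,n_2)$ be active. Both $t_k$ and $t_{k'}$ are within $\delta$ of $1$, so the $t$-component of (3.7) yields

$$|P_{k',k}(0)-1|\lesssim|S_{k',k}(0)|+\delta.$$

Inserting this in the link components of (3.7), we find

$$|y_{k',\iota}-y_{k,\iota}|\lesssim|S_{k',k}(0)|+\delta\qquad\text{for all }\iota\ge i. \tag{3.10}$$

*Step 3: summation by parts.* Put $\omega_k=\xi_{i+1}(y_k)$. By (3.2), $\xi_{i+1}$ is a $C$-Lipschitz function of the links $i,i+1,i+2$. Thus (3.10) gives

$$|\omega_{k'}-\omega_k|\lesssim|S_{k',k}(0)|+\delta\qquad\text{for active }k\in[k_0,n_2). \tag{3.11}$$

By (3.5) and the choice of $l_0$, link $i+1$ is at rest up to time $l_0$, and $\omega_k=0$ for every active $k\le k_0$. For active $l\ge l_0$, summation by parts in (3.9) now gives

$$y_{l,i+1}=-\sum_{\substack{k_0\le k<l\\ k\text{ active}}}(\omega_{k'}-\omega_k)R_{l,k}(0).$$

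There are at most $m$ terms. Each has modulus $\lesssim\delta$ by (3.8) and (3.11). Hence $|y_{l,i+1}|\le e^{(C-C_1)m}\le\frac14$, provided $C_1\ge C+2$. By (3.5), all links after $i+1$ remain at rest through step $n_2$. □

We next remove the hypothesis that the queries are accurate. Put $\rho_m:=e^{-C_1m}$.

**Proposition 3.4.** *Let $1\le N\le W$, $K=(NW)^{1/3}$ and $m=\lceil W/K\rceil$. Every run on $f_{\rho_m}$ with $N_n\le N$ and $W_n\le W$ satisfies $\|x_n-x^*\|\ge e^{-CK}$.*

*Proof.* We have $1\le K\le W$, and hence $m\le2W/K$.

Call a query $k$ *exceptional for level $j$* if $G_j(x_k)>0$ and $G_{j+1}(x_k)=0$. Each query is exceptional for at most one level. Consequently, some level $j<\lceil N/K\rceil$ has at most $K$ exceptional queries before time $n$. Fix this level.

If $k$ is active and not exceptional, then $\psi(z_k)>0$, so $\|z_k-z^*\|\le\rho_m$. Also $\|\Delta_k\|\le\rho_m$ by Lemma 3.2.

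Remove the exceptional indices from $\{1,\dots,n-1\}$, and cut the remaining intervals wherever $\lfloor W_k/m\rfloor$ changes. This leaves at most $K+W/m+1\le2K+1$ intervals. In each interval containing an active index, apply Lemma 3.3 to the first and last such indices. Each exceptional step increases $F_k$ by at most one. Therefore

$$F_n\le K+2(2K+1)\le7K.$$

Finally, $jm\le(N/K)(2W/K)=2K$. By (3.6),

$$\|x_n-x^*\|\ge e^{-4C_1K}q^{8K}.\qquad\square$$

**Theorem 3.5.** *For every $\eta\in(0,1)$ there are a constant $C$ and a problem (1.1) on a separable Hilbert space, satisfying Assumption A with $b=0$, $\mu=1-\eta$ and $L=\chi=1+\eta$, such that every run of* (**SAS**) *has the following properties.*

(i) *For every $n\ge1$,*

$$\|x_n-x^*\|\ge\exp\big(-C(N_nW_n)^{1/3}\big).$$

(ii) *If the run has infinitely many queries, then infinitely many queries $n$ satisfy*

$$\|x_n-x^*\|\ge\exp\big(-C\sqrt{W_n}\big).$$

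*Proof.* Let $\mathcal H$ be the direct sum of the spaces $\mathcal H_{\rho_m}$, $m\ge1$, with

$$\|x\|^2=\sum_mm^{-2}\|x_{(m)}\|^2,\qquad f(x)=\sum_mm^{-2}f_{\rho_m}(x_{(m)}).$$

Let $A$ act blockwise. The functions $f_{\rho_m}-\frac12\|\cdot\|^2$ and their gradients are uniformly bounded. Hence $f$ is well defined, its gradient acts blockwise, and Assumption A holds. The solution consists of the solutions of the blocks. Each run on $\mathcal H$ induces a run on every block, with the same polynomials.

(i). If $N_n=0$, then $x_n=0$, and the claim follows from $\|x^*\|\ge1$. Otherwise, apply Proposition 3.4 with $N=N_n$ and $W=W_n$. The corresponding block contributes at least $m^{-1}e^{-CK}$ to the error. Since $m\le2W/K\le2K^2$, the claim follows after increasing $C$.

(ii). Fix $\Lambda>\max\{3C_1,2\log(1/q)\}$. Suppose that

$$\|x_n-x^*\|<e^{-\Lambda\sqrt{W_n}}$$

for all sufficiently large queries $n$. Consider level $0$ of the first block. Since $G_0=1$, its active indices are exactly the queries.

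For an integer $s\ge1$, group together the queries with $s^2\le W_n<(s+1)^2$. Their values of $W_n$ differ by at most $3s$. For large $s$, they satisfy $\|z_n-z^*\|\le e^{-3C_1s}$, and $\Delta_n=0$ by Lemma 3.2 (ii). Lemma 3.3 with $m=3s$ shows that any initial part of such a group increases $F_n$ by at most two.

Thus $F_n\le2\sqrt{W_n}+O(1)$. By (3.6), the error is at least a positive constant times $q^{2\sqrt{W_n}}$. Since $W_n\to\infty$, this contradicts the choice of $\Lambda$. □

**Corollary 3.6.** *On the problem of Theorem 3.5, let $\{x_n\}$ be generated by (1.2), with $x_0=x_1=0$ and arbitrary real coefficients. Put*

$$H_n:=\max\{e,|\alpha_k|,|\lambda_k|,|\gamma_k|:k\le n\}.$$

*Then*

$$\|x_n-x^*\|\ge\exp\big(-Cn^{2/3}(\log H_n)^{1/3}\big)\qquad\text{for all }n\ge1.$$

*In particular, if $H_n=e^{o(n)}$, then $\liminf_n\|x_n-x^*\|^{1/n}\ge1$. The same conclusions hold for either register of a two-register program after $n$ instructions, where $H_n\ge e$ bounds the absolute values of the scalars used.*

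*Proof.* By Remark 2.2, these are runs with at most $n$ queries and work at most $4n\log H_n$. Apply Theorem 3.5 (i). □

**Remark 3.7.** For fixed $N$ and $W$, Proposition 3.4 also holds in finite dimension. Keep only the levels $j<\lceil N/K\rceil$ and the links $i\le8K$. Replace $\nu$ by the uniform measure on the $D=4m$ Gauss–Chebyshev nodes

$$\tau_s=1+\frac\eta2(1-\cos\varphi_s),\qquad\varphi_s=\frac{(2s-1)\pi}{2D},\qquad1\le s\le D.$$

This quadrature is exact up to degree $2D-1$. Hence Lemma 3.1 still holds for degrees at most $3m$, which is all that Proposition 3.4 uses. The proofs are otherwise unchanged, and Lemma 3.3 is trivial when at most two links remain.

Theorem 3.5 itself requires infinite dimension. If $B$ has finite spectrum, the projection onto $\ker B$ is a fixed polynomial in $B$, so the projected gradient method is a linearly convergent run.

## 4. Comparison of schemes

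We compare the lower bounds with two known methods and then transfer them to networks. Assumption A is in force, and the constants in the next two propositions may depend on the problem.

The first method is the nested scheme of [5]. Its $n$-th iteration consists of one gradient step on $f$ followed by $n$ gradient steps on $g$. It is translation invariant, so we may take $b=0$.

**Proposition 4.1.** *The iteration*

$$x_{n+1}=(I-B/\chi)^n\big(x_n-L^{-1}\nabla f(x_n)\big)$$

*has the form* (**SAS**), *with $N_n=n-1$ and $W_n=O(n^2)$. From any starting point, it satisfies $\|x_n-x^*\|=O(e^{-cn})$ for some $c>0$. Thus it attains both bounds of Theorem 3.5, up to the constants.*

*Proof.* The polynomial $(1-\tau/\chi)^n$ has degree $n$ and coefficients of modulus at most $2^n$, so $w_n=O(n)$.

The map $I-L^{-1}\nabla f$ is $(1-\mu/L)$-Lipschitz. The operator $(I-B/\chi)^n$ is nonexpansive and fixes $x^*$. Since $\nabla f(x^*)\perp\ker B$,

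$$\|x_{n+1}-x^*\|\le\Big(1-\frac\mu L\Big)\|x_n-x^*\|+\frac1L\Big(1-\frac1\chi\Big)^n\|\nabla f(x^*)\|.$$

This recursion gives geometric decay. □

The second method is the primal-dual gradient method, whose linear convergence is known; see [1]. We observe that it is a gradient penalty scheme with two inertial terms:

$$x_{n+1}=x_n+\alpha_n(x_n-x_{n-1})+\alpha_n'(x_{n-1}-x_{n-2})-\lambda_n\nabla f(x_n)-\gamma_n\nabla g(x_n). \tag{4.1}$$

**Proposition 4.2.** *Put $\gamma=\mu/(2L\chi)$ and $x_{-1}=x_0=x_1$. Starting at $n=1$, let $(\alpha_n,\alpha_n',\lambda_n,\gamma_n)$ cycle through*

$$(-1,0,1/L,0),\qquad(0,-1,0,\gamma),\qquad(-1,0,0,0).$$

*Then (4.1) satisfies $\|x_{3k+1}-x^*\|^2=O((1-\gamma)^k)$. For $x_1=0$, a three-register program with bounded scalars produces $x_{3k+1}$ in $O(k)$ instructions.*

*Proof.* Put $\bar x_k=x_{3k+1}$ and $\bar v_k=x_{3k+1}-x_{3k}$. Then $\bar v_0=0$, and one cycle gives

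$$\bar x_{k+1}=\bar x_k-\bar v_k-L^{-1}\nabla f(\bar x_k),\qquad\bar v_{k+1}=\bar v_k+\gamma\nabla g(\bar x_{k+1}).$$

This needs one register for each of $\bar x_k$, $\bar v_k$ and $\nabla f(\bar x_k)$.

Put $h_k=\bar x_k-x^*$. The range of $A$ is closed, and there is a unique $\zeta_k$ in this range with $A^*\zeta_k=\bar v_k+L^{-1}\nabla f(x^*)$. We have

$$\|h_{k+1}+A^*\zeta_k\|\le(1-\mu/L)\|h_k\|,\qquad\zeta_{k+1}=\zeta_k+\gamma Ah_{k+1}.$$

Square both relations and eliminate $\langle Ah_{k+1},\zeta_k\rangle$. Using $\|A^*\zeta_k\|\ge\|\zeta_k\|$, we get

$$(1-\gamma\chi)\|h_{k+1}\|^2+\gamma^{-1}\|\zeta_{k+1}\|^2\le(1-\mu/L)^2\|h_k\|^2+(\gamma^{-1}-1)\|\zeta_k\|^2.$$

Since $(1-\mu/L)^2\le(1-\gamma)(1-\gamma\chi)$, the left side contracts by the factor $1-\gamma$ in each cycle. □

Only a subsequence converges to $x^*$ here in general, because the points $x_{3k}$ store the multiplier. Corollary 3.6 excludes even this behavior for one inertial term with subexponential coefficients.

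Table 1: Worst-case work needed to produce a point within $\varepsilon$ of $x^*$, for fixed condition numbers greater than $1$ and $\ell=\log(1/\varepsilon)$.

| Class of methods | Lower bound | Upper bound |
|---|---|---|
| (**SAS**) | $\Omega(\ell^{3/2})$ | $O(\ell^2)$ |
| (**SAS**) with $O(\ell)$ queries | $\Omega(\ell^2)$ | $O(\ell^2)$ |
| Three registers | $\Omega(\ell)$, by [16] | $O(\ell)$ |

In decentralized optimization, agent $a$ holds a function $f_a$ and a local copy of the variable. The operator $B$ is a graph Laplacian, and one multiplication by $B$ is a communication round.

**Corollary 4.3.** *Let $\eta\in(0,1)$ and $1\le N\le W$. There is a connected weighted graph with $16\lceil(W^2/N)^{1/3}\rceil$ agents and Laplacian spectrum in $\{0\}\cup[1,1+\eta]$, together with functions $f_a$ on a finite-dimensional space, such that:*

(i) *each $f_a$ satisfies* (I) *with $\mu=1-\eta$ and $L=1+\eta$;*

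(ii) *the minimizer $x^*$ of $\sum_af_a$ satisfies $\|x^*\|\le2$ and $\|\nabla f_a(x^*)\|\le2$;*

(iii) *every run of* (**SAS**) *with $N_n\le N$ and $W_n\le W$ leaves every agent at distance at least $\exp(-C(NW)^{1/3})$ from $x^*$, where $C$ depends only on $\eta$.*

*Proof.* Let $(f,B)$ be the problem of Remark 3.7, and index the agents by $\mathbb Z/4D\mathbb Z$. Add a cycle with edge weights $\eta/4$ to the complete graph with edge weights $1/(4D)$. The resulting Laplacian $\mathcal L$ has the required spectrum. The vector $(e^{\mathrm ia\varphi_s})_a$ has mean zero and is an eigenvector of $\mathcal L$ with eigenvalue $\tau_s$.

Complexify the space of the problem, and regard the result as a real Hilbert space. Let $U$ be the identity on $\ker B$ and multiplication by $e^{\mathrm i\varphi_s}$ on the eigenspace of $\tau_s$. Define

$$f_a(x)=f(\operatorname{Re}U^{-a}x)+\tfrac12\|\operatorname{Im}U^{-a}x\|^2.$$

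These functions satisfy (i). For real $x$,

$$\nabla f_a(U^ax)=U^a\nabla f(x),\qquad\mathcal L\,(U^ax)_a=(U^aBx)_a.$$

We have $Ux^*=x^*$ and $\sum_aU^a\nabla f(x^*)=0$. Thus $x^*$ minimizes $\sum_af_a$, and (ii) follows from Lemma 3.2.

By induction, every run on the network equals $(U^ax_n)_a$, where $\{x_n\}$ is the run on $(f,B)$ with the same polynomials. Each agent therefore has error $\|x_n-x^*\|$, and Proposition 3.4 gives (iii). □

## 5. Conclusions

For register programs with subexponentially growing scalars, three registers are necessary and sufficient for linear convergence on all problems satisfying Assumption A. Under the same growth restriction, gradient penalty schemes of the form (4.1) need both inertial terms to converge linearly along a subsequence. The lower bounds allow coefficients of either sign chosen by any rule, and they hold for arbitrarily well-conditioned perturbations of the minimum norm problem.

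Two questions remain open. The bound $\log^2(1/\varepsilon)$ on the work is sharp when $O(\log(1/\varepsilon))$ gradients are used, but with more gradients we only locate the exponent between $3/2$ and $2$. Our argument also does not exclude a linear rate per step when the coefficients grow exponentially or faster.

## References

[1] S. A. Alghunaim and A. H. Sayed, *Linear convergence of primal-dual gradient methods and their performance in distributed optimization*, Automatica **117** (2020), 109003.

[2] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule*, arXiv:2309.07879 (2023).

[3] N. Artsawang and K. Ungchittrakool, *Rapid gradient penalty schemes and convergence for solving constrained convex optimization problem in Hilbert spaces*, J. Comput. Anal. Appl. **29**(5) (2021).

[4] H. Attouch and M.-O. Czarnecki, *Asymptotic behavior of coupled dynamical systems with multiscale aspects*, J. Differential Equations **248** (2010), 1315–1344.

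[5] A. S. Berahas, R. Bollapragada, N. S. Keskar and E. Wei, *Balancing communication and computation in distributed optimization*, arXiv:1709.02999 (2017).

[6] R. I. Boţ, E. Chenchene, E. R. Csetnek and D. A. Hulett, *Accelerating diagonal methods for bilevel optimization: Unified convergence via continuous-time dynamics*, arXiv:2505.14389 (2025).

[7] R. I. Boţ, E. R. Csetnek and N. Nimana, *Gradient-type penalty method with inertial effects for solving constrained convex optimization problems with smooth data*, Optim. Lett. **12** (2018), 17–33.

[8] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.

[9] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100 (2026).

[10] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich, *A unified theory of decentralized SGD with changing topology and local updates*, arXiv:2003.10422 (2020).

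[11] Y. Malitsky and M. K. Tam, *Resolvent splitting for sums of monotone operators with minimal lifting*, Math. Program. **201** (2023), 231–262.

[12] J. Morgenstern, *Note on a lower bound of the linear complexity of the fast Fourier transform*, J. ACM **20** (1973), 305–306.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[14] J. Peypouquet, *Coupling the gradient method with a general exterior penalization scheme for convex minimization*, J. Optim. Theory Appl. **153** (2012), 123–138.

[15] E. K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program. **182** (2020), 233–273.

[16] A. Salim, L. Condat, D. Kovalev and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, Proc. AISTATS (2022), arXiv:2102.11079.

[17] H. Shugart and J. M. Altschuler, *Negative stepsizes make gradient-descent-ascent converge*, preprint (2025).

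[18] A. Sundararajan, B. Van Scoy and L. Lessard, *A canonical form for first-order distributed optimization algorithms*, Proc. American Control Conference (2019).
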